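# Searching for Change Point Anomalies That Arrive over Time: Online Scheduling and the Exact Cost of Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for anomalies among $M$ processes, of which only $K$ can be probed at a time. Several processes may become anomalous, each at its own unknown time, and the hypotheses are composite. The risk is the probability of a false declaration plus $c$ times the total detection delay. We treat change points on the scale $b=\log(1/c)$, where anomalies compete for the probes.

First, for every $K$ and with unknown normal and abnormal parameters, we prove that the attainable first-order risks are exactly the costs attainable in an online preemptive scheduling problem. This gives the optimal use of the time before a single change. It also shows that with two probes an asymptotically optimal policy need not exist. Second, for one probe and a known normal parameter, we prove that the minimal Bayes risk is $c(J_1b+J_2\sqrt b+o(\sqrt b))$, identify both constants, and give a policy that attains them. The term $J_2\sqrt b$ is the cost of watching the other processes while one anomaly is being confirmed. When anomalies can differ in strength, bounded exploration time is incompatible with second-order optimality.

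**Index Terms:** Anomaly search, change point detection, controlled sensing, online scheduling, second-order asymptotics.

## I. Introduction

A decision maker watches $M$ processes, called cells, and can probe $K$ of them in each time slot. A cell may pass from a normal to an abnormal state at an unknown time. Each such cell should be declared quickly, and no cell should be declared while it is normal.

Didi, Gafni and Cohen [1] studied this problem under composite hypotheses, with a cost $c$ per slot of delay. Write $b=\log(1/c)$. Their analysis covers one probe, one anomaly, and a change point of order $b^{1-\delta}$. There the first-order risk agrees with that of the static problem [2], and the expected exploration time is bounded. They describe versions for several probes and several anomalies without analyzing them.

Confirming an anomaly takes order $b$ slots. Timing therefore starts to matter on that scale. The decision maker can learn the normal parameters before a change, and a new anomaly can appear while an earlier one is being confirmed. We determine the optimal risk in this regime.

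### A. Main Results

*1) Equivalence with online scheduling.* Anomalies act as jobs, change points as release times, and probes as machines. Probing a cell before its change shortens its future job. Theorem 1 shows that this description is exact to first order, in both directions. For one anomaly it yields a policy that is optimal at every change time on this scale (Corollary 1). For two probes it shows that no policy need be optimal in all scenarios (Corollary 2), in contrast with Chernoff's theory for static hypotheses [3].

*2) The exact second-order risk.* With one probe and a known normal parameter, the first-order optimum is the shortest-remaining-processing-time (SRPT) schedule. Following it requires noticing new anomalies, which takes probes away from the current one. Theorem 2, our main result, solves this trade-off over all policies, including the constant of the $\sqrt b$ term.

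*3) The price of exploration.* The constant is an integral of the value of a one-cell problem. Theorem 3 solves that problem in closed form when one abnormal parameter is urgent, and bounds it explicitly otherwise. Corollary 3 shows that order $\sqrt b$ exploration is necessary, and gives a deterministic, prior-free policy with the optimal order of excess risk.

### B. Related Work

Active hypothesis testing originates with Chernoff [3]. For anomalies present from the start, composite models are treated in [2], [4]. Cohen and Zhao [5] minimize the total cost accrued by anomalous processes using an index rule from scheduling theory. Xing and Fellouris [6] study the times of the individual detections. In scheduling terms, all jobs in these works are released at time zero, so there are no arrivals to watch for.

Change detection with controlled sensing is studied in [7]–[10] for a single change. Doss and Zhu [11] give each stream its own change point and detect the first one. Nitzan, Halme and Koivunen [12] declare many changes under a sampling constraint and control the false discovery rate. To our knowledge, the optimal total delay under competition for the probes has not been determined before. For a single stream, Saha and Ramdas [13] show how a pre-change period much longer than $b$ replaces knowledge of the normal law.

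Several ingredients below are borrowed. The optimality of SRPT is due to Schrage [14], and its analysis on parallel machines to Leonardi and Raz [15]. Square-root trade-offs between checking and delay appear in Keller's work on error-free inspections [16] and in switching bandits [17]. Change detection with costly observations is studied in [18], [19], and [18] uses a threshold sampling rule. Wiener–Hopf methods for optimal stopping appear in [20].

## II. System Model and Problem Formulation

### A. System Model

As in [1], the normal and abnormal parameter sets $\Theta^{(0)}$ and $\Theta^{(1)}$ are finite and disjoint. The densities $f(\cdot|\theta)$ define distinct, mutually absolutely continuous laws. Every log-likelihood ratio (LLR) has, under every parameter, a moment generating function that is finite near zero. We write $D(\theta\|\varphi)$ for the Kullback–Leibler divergence.

Cell $m$ has a baseline $\varphi_m\in\Theta^{(0)}$, a change point $\tau_m\in(0,\infty]$, and, if $\tau_m<\infty$, an abnormal parameter $\theta_m\in\Theta^{(1)}$. Probing it in slot $n\in\{0,1,\dots\}$ returns an independent observation with parameter $\varphi_m$ if $n<\tau_m$, and $\theta_m$ otherwise. A policy $\Gamma$, possibly randomized, probes at most $K$ distinct cells per slot. It declares cell $m$ at an integer time $T_m\le\infty$, using the slots before $T_m$.

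Write $\tau_m=br_m$. A *scenario* $\omega$ lists all $\varphi_m,r_m,\theta_m$. Fix any $H<\infty$ and $L\le M$. Let $\Omega$ be the set of scenarios with $r_m\in(0,H]\cup\{\infty\}$ and at most $L$ finite $r_m$. Limits are taken as $c\to0$ with the model fixed.

### B. Objective

The total delay and the risk are
$$
\mathcal T=\sum_{m:\tau_m<\infty}(T_m-\tau_m)^+,\qquad
R(\Gamma;\omega)=\mathbf P_\omega(T_m<\tau_m\text{ for some }m)+c\,\mathbf E_\omega\mathcal T .
$$
A function $F:\Omega\to[0,\infty)$ is *attainable* if one family of policies $\Gamma_c$ satisfies $\limsup R(\Gamma_c;\omega)/(cb)\le F(\omega)$ for every $\omega\in\Omega$.

For the second-order analysis we average over a prior and write $R(\Gamma)=\mathbf E R(\Gamma;\omega)$.

**Assumption A.** $K=1$, $L=M$ and $\Theta^{(0)}=\{\theta_0\}$. The cells are independent under the prior. Cell $m$ changes to $\theta$ at $r_m\in dr$ with probability $g_{m,\theta}(r)\,dr$, where $g_{m,\theta}$ is continuous on $[0,H]$. Also $\mathbf P(r_m=\infty)>0$.

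The hazard rates $h_{m,\theta}(t)=g_{m,\theta}(t)/\mathbf P(r_m>t)$ are then bounded.

### C. The Scheduling Problem

An *online schedule* serves the cells in continuous time at rates $u_m(t)\in[0,1]$ with $\sum_m u_m(t)\le K$. It knows the baselines, learns $(r_m,\theta_m)$ at time $r_m$, and may randomize. If cell $m$ has received service $x$ before $r_m$, then at $r_m$ it releases a job of size
$$
p(x;\varphi_m,\theta_m)=\max_{\psi\in\Theta^{(0)}}\frac{1-xD(\varphi_m\|\psi)}{D(\theta_m\|\psi)}. \tag{1}
$$
The job is completed once it has received that much further service. The cost is the sum, over jobs, of completion time minus release time.

At $x=0$, (1) equals $1/\min_\psi D(\theta_m\|\psi)$. For large $x$ it equals $1/D(\theta_m\|\varphi_m)$. These are the constants in Theorems 1 and 2 of [1].

## III. The Patrol-and-Confirm Search (PCS)

Assumption A holds in this section. Job sizes are $p_\theta=1/D(\theta\|\theta_0)$, and we write $p_m=p_{\theta_m}$.

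### A. Scheduling Weights

SRPT always serves the job with the least remaining size. Let $C_1<C_2<\cdots$ be its completion times and $J(\omega)$ its cost.

Let $\mathcal P$ be the finite set of sums of at most $M$ sizes, including $0$. Call $\omega$ *generic* if $r_i-r_l\notin\mathcal P-\mathcal P$ for all distinct changed cells $i,l$. Almost every scenario is generic. By Lemma 1, there is then exactly one cell $i(k)$ with $C_k\in r_{i(k)}+\mathcal P$. We call it the *leader* of completion $k$. Define
$$
a(t)=\#\{k:r_{i(k)}<t<C_k\},\qquad w_m=\#\{k:i(k)=m\}.
$$
Losing a little service at time $t$ postpones $a(t)$ completions. Learning of job $m$ a little late postpones $w_m$ completions.

Let $\omega^t$ be the list of changes before time $t$. For a cell $m$ that is not on the list, put
$$
\bar a(t)=\mathbf E[a(t)\mid\omega^t],\qquad
v_{m,\theta}(t)=h_{m,\theta}(t)\,\mathbf E[w_m\mid\omega^t,\ r_m=t,\ \theta_m=\theta], \tag{2}
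$$
and $v_m=(v_{m,\theta})_\theta$. These weights depend only on the prior and the job sizes.

### B. Patrols

A *patrol* observes one cell on an interval $[0,s)$. It chooses sampling times $0\le t_1\le t_2\le\cdots$ in $[0,s)\cup\{\infty\}$, each based on earlier observations and private randomness. Samples take no time. Let $N$ be the number of finite $t_k$, and let $\sigma=\lim_k t_k$. A change counts as discovered at $\sigma$, when the patrol starts to sample without end.

Under $\mathbf E_0$ all samples have parameter $\theta_0$, and we require $\mathbf E_0N<\infty$. Under $\mathbf E_{u,\theta}$ the samples with $t_k\ge u$ have parameter $\theta$. For weights $a,v\ge0$ define
$$
Q_s(a,v)=\inf_{\text{patrols}}\Big\{a\,\mathbf E_0N+\sum_\theta v_\theta\int_0^s\mathbf E_{u,\theta}(\sigma\wedge s-u)^+\,du\Big\},\qquad
\chi(a,v)=\lim_{s\to\infty}\frac{Q_s(a,v)}s. \tag{3}
$$
The limit exists by Lemma 3.

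We use three elementary procedures.

- An *$\eta$-test* samples until the likelihood ratio of every $\theta\in\Theta^{(1)}$ against $\theta_0$ is at most $\eta$.
- A *check* takes two consecutive batches of $q=\lceil\log^2b\rceil$ samples. If their maximum likelihood estimates agree, it returns the common value.
- The *final phase* discards all earlier data and probes the cells cyclically. It declares a cell when its new samples satisfy $|\Theta^{(1)}|^{-1}\sum_\theta\prod_l f(Y_l|\theta)\ge c^{-1}\max_{\psi\in\Theta^{(0)}}\prod_lf(Y_l|\psi)$.

### C. Description of the Algorithm

Fix $s\ge2$. Choose a finite *menu* of patrols that contains, for every possible value of the weights (2), a patrol within $1$ of the infimum in (3). Lemma 3 provides one. Set
$$
N_1=\lceil b^{1/4}\rceil,\quad d=M(N_1+2q),\quad \Delta=\lceil s\sqrt b\rceil+d+1,\quad n^*=\lceil(H+M\max_\theta p_\theta+1)b\rceil .
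$$
Divide the slots into windows $I_j=[j\Delta,(j+1)\Delta)$. From now on $t_j=j\Delta/b$ denotes the scaled start of window $j$.

1. **Patrol.** In window $j$, each undiscovered cell runs an $s^{-2}$-test at patrol time $0$. If $t_j<H$, it then runs the menu patrol of least cost for the weights (2) at $t_j$. The weights are computed from the discovered anomalies, with discovery times in place of change points. If they are undefined, any menu patrol is used. A sample with patrol time $t$ is due in slot $j\Delta+\lceil t\sqrt b\rceil$. Due samples have priority over Step 3.

2. **Discovery.** When a cell has had $N_1$ samples in a window, its patrol ends and a check becomes due. If the check returns an abnormal value $\hat\theta$, the cell is *discovered*. Otherwise it waits for the next window.

3. **Confirmation.** In every other slot, probe the discovered, undeclared cell of least index, if there is one. Its index is $\lceil bp_{\hat\theta}\rceil$ minus its number of confirmation samples. Declare it when the LLR of $\hat\theta$ against $\theta_0$, summed over those samples, reaches $b$.

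4. **Termination.** At slot $n^*$, switch to the final phase.

The *prior-free version* takes $s=2$ and omits the menu patrols. It is deterministic.

### D. Insights and Discussion

Steps 1 and 2 use at most $d$ slots per window. Hence each due sample, and any check it triggers, is completed within $d=o(\sqrt b)$ slots and inside its window.

Giving a fraction $\epsilon$ of the probes to patrols delays the current confirmation by order $\epsilon b$. A stronger anomaly, which ought to preempt it, then goes unnoticed for order $1/\epsilon$ slots. The two losses balance at $\epsilon\asymp b^{-1/2}$. At this rate the patrols of different cells rarely interfere, which is why a one-cell problem gives the exact constant.

## IV. Performance Analysis

### A. Search without Side Information

Here $K$ and $L$ are arbitrary, and all parameters are unknown.

**Theorem 1.** *Let $F:\Omega\to[0,\infty)$ be continuous in the finite $r_m$. Then $F$ is attainable if and only if, for every finite $S\subset\Omega$ and $\epsilon>0$, some online schedule has expected cost at most $F(\omega)+\epsilon$ for all $\omega\in S$.*

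**Corollary 1** (one anomaly). *Let $K=L=1$. Let $\pi(m,\theta)$ be a prior on the anomalous cell and its parameter, and put*
$$
G(t;\varphi)=\min\Big\{\sum_{m,\theta}\pi(m,\theta)\,p(x_m;\varphi_m,\theta):\ x\ge0,\ \sum_mx_m\le t\Big\}.
$$
*One family of policies has $\pi$-averaged risk $(G(t;\varphi)+o(1))cb$ for every change point $bt$, $0<t\le H$, and every baseline vector $\varphi$. No family whose risk is $O(cb)$ in each scenario has a smaller constant at any $(t,\varphi)$.*

**Corollary 2** (two probes). *Let $K=2$, $M=L=5$, $H>2$ and $\Theta^{(0)}=\{\theta_0\}$. Suppose two abnormal parameters have divergences $1$ and $1/2$ from $\theta_0$. Let $J(\omega)$ be the least cost of a schedule that knows $\omega$. Then $\rho J$ is not attainable for any $\rho<16/15$. Yet at each single $\omega$, the infimum of $F(\omega)$ over attainable $F$ is $J(\omega)$.*

The proofs are in Appendix F. Theorem 1 also transfers guarantees from scheduling. For example, SRPT on $K$ machines with at most $M$ jobs costs at most $O(1+\log(M/K))$ times the optimum [15]. With a known normal parameter, that multiple of $J$ is therefore attainable.

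### B. Search under a Known Model of Normality

**Theorem 2.** *Under Assumption A,*
$$
\inf_\Gamma R(\Gamma)=c\big(J_1b+J_2\sqrt b+o(\sqrt b)\big),
$$
*where*
$$
J_1=\mathbf EJ(\omega),\qquad J_2=\sum_{m=1}^M\mathbf E\int_0^{H\wedge r_m}\chi\big(\bar a(t),v_m(t)\big)\,dt. \tag{4}
$$
*PCS attains this expansion when $s\to\infty$ sufficiently slowly as $c\to0$.*

The proof is in Appendices B and C. To evaluate $\chi$, let $\Lambda_k$ be the likelihood ratio of $\theta$ against $\theta_0$ for $k$ samples, and define
$$
\kappa_\theta=\frac12\exp\Big\{\sum_{k\ge1}\frac1k\Big(1-\mathbf E_0\big[((1-\Lambda_k)^+)^2\big]\Big)\Big\}. \tag{5}
$$

**Theorem 3.** *If $v_\theta$ is the only nonzero coordinate of $v$, then $\chi(a,v)=2\sqrt{a\kappa_\theta v_\theta}$. In general,*
$$
2\Big(a\sum_\theta\kappa_\theta v_\theta\Big)^{1/2}\le\chi(a,v)\le2\sum_\theta\sqrt{a\kappa_\theta v_\theta}. \tag{6}
$$

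**Corollary 3.** *Let $K=1$, $L=M\ge2$ and $\Theta^{(0)}=\{\theta_0\}$. Suppose two abnormal parameters have different divergences from $\theta_0$.*

*(i) The minimax excess risk $\inf_\Gamma\sup_\omega[R(\Gamma;\omega)-cbJ(\omega)]$ has exact order $c\sqrt b$. The prior-free PCS attains this order.*

*(ii) Under Assumption A with positive densities, $J_2>0$. Every family with $R(\Gamma_c)\le c(J_1b+A\sqrt b)$ makes, in expectation, at least $(J_2^2/(4AM)-o(1))\sqrt b$ probes of normal cells while an anomaly is present and undeclared.*

The proofs are in Appendices D and E.

If all divergences are equal, SRPT never preempts and each leader opens a busy period. Then $\bar a(t)=0$ or $v_m(t)=0$ at almost every $t$, so $J_2=0$. The square-root term thus comes from the combination of composite hypotheses and separate change points.

## V. A Numerical Example

Take exponential observations, as in the simulations of [1], with rate $\theta_0=1$ and an abnormal rate $\theta>1$. Under $\theta_0$, the first undershoot of the LLR walk below zero is exponential with mean $\theta-1$. Wald's identity and formula (13) below give
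$$
\kappa_\theta=\frac{\theta^2}{(2\theta-1)(\theta-1-\log\theta)}.
$$

Let $M=2$, $H=4$, $\Theta^{(1)}=\{2,10\}$ and $g_{m,\theta}\equiv1/16$. The sizes are about $5.177$ for rate $2$ and $0.713$ for rate $10$. The integrand in (4) is nonzero only after the other cell has changed to rate $2$. Only a change to rate $10$ is then urgent. With $x=t/4$, that history has probability $x/4$, and $\bar a(t)\,\mathbf P(r_m>t)=(5-3x)/4$. Therefore
$$
J_2=\frac{\sqrt{\kappa_{10}}}2\int_0^1x\sqrt{5-3x}\,dx\approx0.381 .
$$
Averaging the SRPT cost gives $J_1\approx3.245$.

## VI. Conclusion

When change points occur on the time scale of detection, anomaly search is equivalent to online scheduling to first order. With one probe and a known normal parameter, having to discover the jobs adds $(J_2+o(1))\sqrt b$ to the expected delay. The analysis assumes finite parameter sets and change points of order at most $b$. We have not determined the second-order term for several probes or for unknown baselines.

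## VII. Appendix

### A. Preliminaries

**Lemma 1.** *For $K=1$ and any release times and fixed sizes,*
$$
C_k=\min_{|S|=k}\ \max_{i\in S}\Big(r_i+\sum_{l\in S:\,r_l\ge r_i}p_l\Big). \tag{7}
$$
*At a generic scenario, $i(k)$ is well defined and locally constant. Moreover $a(t)\ge1$ inside the busy periods of SRPT and $a(t)=0$ outside them, so $\bar a(t)\in\{0\}\cup[1,M]$. The weights (2) are bounded. At almost every $(t,\omega)$ they are jointly continuous in $t$ and the past release times.*

*Proof.* The inner maximum is the earliest time by which all jobs of $S$ can be completed. SRPT maximizes the number of jobs completed by every time [14], which gives (7). Thus $C_k$ is continuous and lies in the finite set $\bigcup_i(r_i+\mathcal P)$. Genericity makes $i$ unique and locally constant.

Applying (7) to the jobs of one busy period shows that each completion has its leader in the same period. The last completion is led by the job that opens the period. This proves the claim on $a(t)$, and whether $t$ is inside a busy period depends only on $\omega^t$.

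Finally, $a(t)$ and $w_m$ are at most $M$. Given a history that is generic when $t$ is appended, they are locally constant for almost every choice of the future changes. Dominated convergence gives the continuity. ∎

**Lemma 2.** *(i) An $\eta$-test has mean length $c_\eta=O(1+\log(1/\eta))$ under $\theta_0$. Under each abnormal parameter it stops with probability at most $\eta$.*

*(ii) With probability $1-o(b^{-2})$, during the first $O(b)$ slots the maximum likelihood estimate is correct on every $q$ consecutive samples of a cell that share one parameter. On this event a check returns only a parameter that the cell has had, and a check without a change inside it returns the current parameter.*

*(iii) If the final phase starts after all finite change points, it errs with probability at most $Mc$. It declares all anomalies in conditional expected time $O(b)$.*

*Proof.* Let $\beta<1$ be the largest Bhattacharyya coefficient of two distinct parameters. By Markov's inequality, the likelihood ratio of a false parameter against the true one, over $k$ samples, is at least $x$ with probability at most $x^{-1/2}\beta^k$. Summing over $k$ gives the expected lengths in (i) and (iii). A union bound gives the event in (ii), and a change can split at most one of the two batches of a check.

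The stopping bound in (i) and the error bound in (iii) follow from Ville's inequality: a nonnegative martingale of mean one ever reaches $x$ with probability at most $1/x$. ∎

**Lemma 3.** *The limit in (3) is finite and equals $\sup_sQ_s/s$. For $\alpha,\gamma>0$, $\chi(\alpha a,\gamma v)=\sqrt{\alpha\gamma}\,\chi(a,v)$. In particular $Q_s(0,v)=0$. For fixed $s$, finitely many patrols attain $Q_s$ within $1$ on any bounded set of weights.*

*Proof.* A patrol on $[0,s+s')$ induces patrols on both subintervals. For the second, simulate the first under $\theta_0$. Hence $Q_{s+s'}\ge Q_s+Q_{s'}$. Running a $1/2$-test at each integer time gives $Q_s=O(s)$, uniformly over bounded weights. Fekete's lemma gives the first claim.

Rescaling time gives $Q_{\lambda s}(a,v)=Q_s(a,\lambda^2v)$, and $Q_s$ is homogeneous of degree one. This proves the scaling law, which forces $\chi(0,v)=0$.

As an infimum of linear functions, $Q_s$ is upper semicontinuous. Their coefficients are nonnegative, so $Q_s(x')\ge Q_s(x)\min_{i:x_i>0}x_i'/x_i$ for $x\ne0$. Thus $Q_s$ is continuous, and compactness gives the finite menu. ∎

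### B. Proof of Theorem 2: Lower Bound

It suffices to consider policies with $R(\Gamma_c)\le c(J_1b+A\sqrt b)$ for some constant $A$, along a sequence $c\to0$. Fix $s$ and an integer $N_0$. In this subsection the windows have length $\Delta=\lceil s\sqrt b\rceil$.

If cell $m$ is normal throughout $I_j$, let $N_{m,j}$ be its number of probes in $I_j$, truncated at $N_0$. Otherwise put $N_{m,j}=0$. For a changed cell, let $\ell_m$ be the time from $\tau_m$ to its $N_0$-th post-change sample, or to the end of the window containing $\tau_m$ if that comes first. Define
$$
\mathcal N=b^{-1/2}\sum_{j,m}a(t_j)N_{m,j},\qquad \mathcal L=b^{-1/2}\sum_{m:\tau_m<\infty}w_m\ell_m .
$$
Because of the truncations, $\mathcal N+\mathcal L$ is bounded by a constant $A'=A'(s,N_0)$.

**Lemma 4.** $\mathbf E[\mathcal N+\mathcal L]\le(\mathbf E\mathcal T-bJ_1)/\sqrt b+o(1)$.

*Proof. Step 1: each declaration needs evidence.* Let the post-change samples of each cell be read in order from an i.i.d. sequence. Let $Z_m(y)$ be the LLR of $\theta_m$ against $\theta_0$ for the first $y$ of them. Let $y_m(x)$ count those taken in slots before $x$.

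The walk $\zeta_m(y)=y-p_mZ_m(y)$ has mean zero. By Doob's inequality, $\Xi=\sum_m\max_{y\le n^*}|\zeta_m(y)|$ satisfies $\mathbf E_\omega\Xi^2=O(b)$.

Let $\mathcal B$ be the event that a false declaration occurs, or that some changed cell has $T_m\le n^*$ and $Z_m(y_m(T_m))<b-3\log b$. Change measure to the scenario in which cell $m$ never changes. By independence under the prior, the latter event has probability at most
$$
e^bb^{-3}\,\mathbf P(T_m<\infty\mid r_m=\infty)\le e^bb^{-3}R(\Gamma_c)/\mathbf P(r_m=\infty)=O(b^{-2}).
$$
So $\mathbf P(\mathcal B)=O(b^{-2})$. Off $\mathcal B$, every cell declared by $n^*$ satisfies
$$
y_m(T_m)\ge bp_m+\zeta_m(y_m(T_m))-O(\log b). \tag{8}
$$

*Step 2: centering.* Let $T_{(k)}$ be the $k$-th smallest declaration time among the changed cells. Put
$$
W_k=\sum_m\big[\zeta_m(y_m(bC_k))-\zeta_m(y_m(\tau_{i(k)}))\big],\qquad
X_k=\frac{T_{(k)}\wedge n^*-bC_k-W_k}{\sqrt b}.
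$$
Given $\omega$, $W_k$ sums martingale differences over a deterministic set of slots. Hence $\mathbf E_\omega W_k=0$, and
$$
\mathbf E\sum_kX_k\le(\mathbf E\mathcal T-bJ_1)/\sqrt b.
$$

Suppose $\mathcal B$ fails and $T_{(k)}\le n^*$. Let $S$ be the first $k$ declared cells. For each $i\in S$, counting slots and using (8) gives
$$
T_{(k)}\ge\tau_i+\sum_{l\in S:\,r_l\ge r_i}y_l(T_l)\ge b\Big(r_i+\sum_{l\in S:\,r_l\ge r_i}p_l\Big)-\Xi-O(\log b). \tag{9}
$$
By (7), $T_{(k)}\ge bC_k-\Xi-O(\log b)$. Also $|W_k|\le2\Xi$, $n^*\ge bC_k+b$, and $\mathbf P(\mathcal B)=O(b^{-2})$. The negative parts of the $X_k$ are therefore bounded in $L^2$.

*Step 3: charging lost slots.* Put
$$
Y_k=b^{-1/2}\Big(\ell_{i(k)}+\sum_{j:\,r_{i(k)}<t_j<C_k}\ \sum_mN_{m,j}\Big),
$$
so that $\sum_kY_k=\mathcal N+\mathcal L$. We claim that $(Y_k-X_k)^+\to0$ in probability.

Fix a generic $\omega$. We may assume that $\mathcal B$ fails, that $\Xi\le b^{3/4}$, and that $X_k\le A'$. Then $|T_{(k)}-bC_k|=O(b^{3/4})$. There are finitely many sets $S$, so for large $b$, (9) forces $S$ to attain the minimum in (7). By genericity its maximizing index is $i=i(k)$. Thus $S'=\{l\in S:r_l\ge r_i\}$ has total size $C_k-r_i$.

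The interval $[\tau_i,T_{(k)})$ contains three disjoint sets of slots:

- the first $y_l(T_l)$ post-change samples of each $l\in S'$;
- at least $\ell_i-N_0-1$ other slots in the window of $\tau_i$, which contains no other change;
- the probes of normal cells in later windows that end by $T_{(k)}$.

The windows in $Y_k$ that end after $T_{(k)}$ contribute $O(b^{1/4})$ probes to it. Hence (8) yields
$$
T_{(k)}-bC_k\ge\sqrt b\,Y_k+\sum_{l\in S'}\zeta_l(y_l(T_l))-o(\sqrt b). \tag{10}
$$

The first set fills all but $O(b^{3/4})$ slots of $[\tau_i,T_{(k)}\vee bC_k)$. For $l\in S'$ we therefore have $|y_l(bC_k)-y_l(T_l)|=O(b^{3/4})$, and also $y_l(\tau_i)=0$. For $l\notin S'$ we have $y_l(bC_k)-y_l(\tau_i)=O(b^{3/4})$. By Donsker's theorem, the largest oscillation of $\zeta_l$ over $O(b^{3/4})$ steps within $[0,n^*]$ is $o_P(\sqrt b)$.

So the sum in (10) equals $W_k+o_P(\sqrt b)$, which proves the claim. Since $(Y_k-X_k)^+\le A'+X_k^-$ is uniformly integrable, the lemma follows. ∎

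**Lemma 5.** *For every $\lambda\ge1$ and $\epsilon'>0$, one can choose $s$ and $N_0$ so that $\liminf\mathbf E[\lambda\mathcal N+\mathcal L/\lambda]\ge J_2-\epsilon'$.*

*Proof.* Fix a window $j$ with $t_j<H$, a history $\omega^{t_j}$, and a cell $m$ that has not changed. Conditionally on this history, define two quantities:

- $\bar N$ is the mean of $N_{m,j}$ when no cell changes in $I_j$;
- $z_\theta(u)$ is the mean of $s\ell_m/\Delta$ when only cell $m$ changes in $I_j$, at $j\Delta+u\Delta/s$ and to $\theta$.

We build a patrol from the policy. Simulate the earlier slots, and the other cells with no new change. Rescale $I_j$ to $[0,s)$, and sample whenever the policy probes $m$. After the $N_0$-th sample, run an $\eta$-test at the same instant, and take no further samples if it stops.

Under $\theta_0$ the cap $N_0$ is reached with probability at most $\bar N/N_0$. Thus $\mathbf E_0N\le\bar N(1+c_\eta/N_0)$. After a change at $u$, we have $(\sigma\wedge s-u)^+\le s\ell_m/\Delta$ unless the cap was reached before $u$ or the test stops. Hence
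$$
\mathbf E_{u,\theta}(\sigma\wedge s-u)^+\le z_\theta(u)+s(\eta+\bar N/N_0).
$$
Given $s$ and $\epsilon>0$, take $\eta$ small and then $N_0$ large. Since $v_m$ is bounded, whenever $\bar a\ge1$ we obtain
$$
Q_s(\lambda\bar a,v_m/\lambda)\le(1+\epsilon)\Big[\lambda\bar a\bar N+\frac1\lambda\sum_\theta v_{m,\theta}\int_0^sz_\theta(u)\,du\Big]+\epsilon, \tag{11}
$$
with weights evaluated at $t_j$. If $\bar a=0$, the left side is zero and (11) still holds.

Given the changes up to the end of $I_j$, the behavior of the policy in $I_j$ is independent of later changes. A change falls in $I_j$ with probability $O(b^{-1/2})$. So the conditional mean of $a(t_j)N_{m,j}$ is at least $\bar a\bar N-o(1)$.

The location $u$ of a change of cell $m$ to $\theta$ has conditional density $(h_{m,\theta}(t_j)+o(1))\Delta/(sb)$, and $\Delta^2/(s^2b)\to1$. So the conditional mean of $w_m\ell_m\mathbf 1\{\tau_m\in I_j\}$ is at least $\sum_\theta v_{m,\theta}\int z_\theta-o(1)$. These errors are bounded, and by Lemma 1 they vanish as $t_j\to t$ for almost every $(t,\omega)$.

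Sum (11) over $j$ and $m$. The $t_j$ have spacing $(1+o(1))s/\sqrt b$, so bounded convergence gives
$$
(1+\epsilon)\liminf\mathbf E[\lambda\mathcal N+\mathcal L/\lambda]\ge\sum_m\mathbf E\int_0^{H\wedge r_m}\frac{Q_s(\lambda\bar a,v_m/\lambda)-\epsilon}s\,dt .
$$
By Lemma 3 the right side tends to $J_2$ as $s\to\infty$. ∎

Lemmas 4 and 5 with $\lambda=1$ prove the lower bound.

### C. Proof of Theorem 2: Upper Bound

Fix $s$. Each cell enters confirmation at most once. Ville's inequality and Lemma 2(iii) bound the error probability by $2Mc$, which is $o(c\sqrt b)$.

Given the first $n^*$ slots, the expected total delay is $O(b)$. By Lemma 2(ii), we may therefore analyze the process in which batches with a common parameter are always classified correctly. This changes $\mathbf E_\omega\mathcal T$ by $o(1)$, uniformly in $\omega$. All discoveries are then correct.

For a changed cell, now let $\ell_m$ be the time from $\tau_m$ to its discovery, or to $n^*$ if that is earlier. Read its confirmation samples from a separate i.i.d. sequence, and let $P_m$ be the number needed for the LLR to reach $b$. Standard first-passage estimates [21] give
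$$
\mathbf EP_m=bp_m+O(1),\qquad \mathbf E(P_m-bp_m)^2=O(b).
$$
Let $G_j$ count the slots of $I_j$ used by Steps 1 and 2 before $n^*$. Put
$$
\Upsilon=1+\sum_jG_j+\sum_{m:\tau_m<\infty}\big(\ell_m+|P_m-\lceil bp_m\rceil|\big).
$$

**Lemma 6.** *Uniformly in $\omega$, we have $\mathbf E_\omega\Upsilon^2=O(b)$ and $|T_{(k)}\wedge n^*-bC_k|=O(\Upsilon)$. The final phase adds $O(1)$ to $\mathbf E_\omega\mathcal T$. The same holds for the prior-free version.*

*Proof.* There are $O(\sqrt b)$ windows. In each, a normal cell uses $O(b^{1/4})$ slots, with conditional mean $O(1)$. In each window that starts after its change, an undiscovered cell is discovered within $d$ slots with conditional probability at least $1-s^{-2}$. These facts give $\mathbf E_\omega\Upsilon^2=O(b)$.

Define a virtual clock. It stands still during Steps 1 and 2, and while a cell of nonpositive index is served. It advances by one in every other slot. When a cell is declared with positive index, the clock jumps forward by that index. Up to $n^*$, virtual and real time differ by at most $\Upsilon$.

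In virtual time, Step 3 is exactly SRPT with sizes $\lceil bp_m\rceil$. The release times are the virtual discovery times, which lie within $\Upsilon$ of the $\tau_m$. If $\Upsilon/b$ is below a small constant, all anomalies are discovered before $n^*$. Then (7) gives $|T_{(k)}-bC_k|\le(M+2)\Upsilon$, and all are declared before $n^*$.

Otherwise the stated bound is trivial. That case has probability $O(1/b)$, so the final phase contributes $O(1)$. ∎

**Lemma 7.** $\mathbf E\mathcal T-bJ_1\le\mathbf E\big[\sum_mw_m\ell_m+\sum_ja(t_j)G_j\big]+o(\sqrt b)$.

*Proof.* Fix a generic $\omega$ and suppose $\Upsilon\le b^{3/4}$. In the virtual schedule, the set $S$ of the first $k$ completed jobs attains the minimum in (7). For large $b$, genericity forces its maximizing index to be $i=i(k)$.

Let $S'$ consist of the jobs of $S$ released no earlier than $i$. Their total virtual size equals the length of the virtual interval from the release of $i$ to the $k$-th completion, so they fill it. By genericity, no virtual completion coincides with the release of $i$. Hence the real interval $[\tau_i+\ell_i,T_{(k)})$ consists exactly of the confirmation samples of $S'$ and of slots used by Steps 1 and 2.

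The set $S'$ is also the set of cells whose confirmation starts in $[\tau_i+\ell_i,\ bC_k-b\min_\theta p_\theta/2]$. Let $W_k'$ be the sum of $P_l-bp_l$ over the cells with this property. The property is decided before any confirmation sample of cell $l$ is read, so $\mathbf E_\omega W_k'=O(1)$.

The windows within $O(b^{3/4})$ slots of $\tau_i$ or $bC_k$ contribute $O(b^{1/4})$ to $\mathbf E_\omega\sum_j G_j$. Therefore
$$
T_{(k)}\wedge n^*-bC_k=\ell_i+\sum_{j:\,r_i<t_j<C_k}G_j+W_k'+o_P(\sqrt b).
$$
Every term is $O(\Upsilon)$, so Lemma 6 lets us take expectations. Summing over $k$ finishes the proof. ∎

It remains to evaluate the bound of Lemma 7.

*Probing cost.* Cells that have changed by the end of a window use $O(b^{1/4})$ slots of Steps 1 and 2 in expectation, summed over all windows. A normal cell uses on average at most $c_{s^{-2}}+\mathbf E_0N+o(1)$ slots in a window, where $N$ refers to its menu patrol. Checks contribute only the $o(1)$, since $q/N_1\to0$.

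*Discovery lag.* Suppose $\tau_m=j\Delta+u\sqrt b$ with $u<s$. The samples of cell $m$ have the same laws as in the ideal patrol unless some patrol time falls in $[u-(d+1)/\sqrt b,\,u)$. The probability of this event, integrated over $u$, is $O(d/\sqrt b)$. The cap $N_1$ is reached before the change with probability $O(1/N_1)$.

Outside these events, if $\sigma<s$, the cell is discovered within $d+1$ slots of patrol time $\sigma$ or earlier. If it is missed, the opening test of each later window finds it with probability at least $1-s^{-2}$. Thus, given $\omega$ and the earlier windows, the mean of $\ell_m/\sqrt b$ is at most
$$
\mathbf E_{u,\theta}(\sigma\wedge s-u)^++2/s+e(u),\qquad\text{where }\int_0^se(u)\,du=o(1). \tag{12}
$$
Changes with $u\ge s$ have total prior probability $o(1)$ and contribute $o(\sqrt b)$.

*Summation.* The menu patrol is chosen from past observations. Given $\omega^{t_j}$, these are independent of later changes. Averaging as in Lemma 5, window $j$ and cell $m$ therefore contribute the cost in (3) of the chosen patrol at the true weights. The opening tests and the term $2/s$ in (12) add $O(\sqrt b\,\log s/s)$ in total.

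For almost every $(t,\omega)$, the discovered history converges in probability to $\omega^t$. By Lemma 1, the estimated weights converge to the true ones. The chosen patrol then costs at most $Q_s+1+o_P(1)$. The menu is finite, so bounded convergence applies. With $Q_s\le s\chi$ we obtain
$$
\limsup_{c\to0}\frac{\mathbf E\mathcal T-bJ_1}{\sqrt b}\le J_2+O\Big(\frac{\log s}s\Big).
$$
Letting $s\to\infty$ slowly completes the proof of Theorem 2. ∎

### D. Proof of Theorem 3

First let only $v_\theta$ be nonzero. By Lemma 3 we may take $a=v_\theta=1$. Unmarked expectations in this subsection are under $\theta_0$.

Let $\nu=\min\{k\ge1:\Lambda_k<1\}$ and $U=\Lambda_\nu$. Put $\mu=\mathbf E\nu$ and $e_j=1-\mathbf EU^j$. The Spitzer–Baxter identities [22, Chs. XII and XVIII] state that
$$
\mu=\exp\sum_{k\ge1}\frac{\mathbf P(\Lambda_k\ge1)}k,\qquad e_j=\exp\Big(-\sum_{k\ge1}\frac{\mathbf E[\Lambda_k^j;\Lambda_k<1]}k\Big).
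$$
Thus (5) is equivalent to
$$
\kappa_\theta=\mu e_2/(2e_1^2). \tag{13}
$$

Given a patrol, let $\mathcal R_t$ be its Shiryaev–Roberts statistic. It starts at zero, grows at unit rate, and is multiplied by the likelihood ratio of each sample. The event $\{\sigma>t\}$ means that finitely many samples are taken by time $t$. A change of measure gives $\int_0^t\mathbf P_{u,\theta}(\sigma>t)\,du=\mathbf E\mathcal R_t$. Hence $\mathbf E\mathcal R_t\le t$, and the cost in (3) is
$$
\mathbf E\Big[N+\int_0^s\mathcal R_t\,dt\Big].
$$

Set $x_*=\sqrt{2\mu/e_2}$ and $\chi_*=x_*e_2/e_1=2\sqrt{\kappa_\theta}$. Let $B(x)=\chi_*x-x^2/2$. Direct calculation gives
$$
\mu+\mathbf EB(xU)-B(x)=\tfrac12e_2(x-x_*)^2=:\Psi(x).
$$
Write $\Psi_-=\Psi\mathbf 1\{x<x_*\}$ and $\Psi_+=\Psi-\Psi_-$. Both are nonnegative, $\Psi_-$ is nonincreasing, and $\Psi_+$ is nondecreasing. Define
$$
V(x)=\mathbf E[\nu_x+B(x\Lambda_{\nu_x})],\qquad \nu_x=\min\{k\ge0:x\Lambda_k<x_*\}.
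$$
Since $\chi_*\ge x_*$, we have $V\ge0$. The first-passage estimate gives $V(x)=\log^+x/D(\theta_0\|\theta)+O(1)$.

Below $x_*$ we have $V=B$. At or above $x_*$ we have $V(x)=\mu+\mathbf EV(xU)$. Consequently,
$$
V(x)-\mathbf EV(xU)=\mu-\Psi_-(x),\qquad V(x)-B(x)=\mathbf E\sum_{i\ge0}\Psi_+(xU_1\cdots U_i), \tag{14}
$$
where the $U_i$ are independent copies of $U$. The second identity shows that $V-B$ is nondecreasing. So for $h\ge0$,
$$
V(x+h)-V(x)\ge\int_0^h(\chi_*-x-t)\,dt. \tag{15}
$$

Let $\mathsf P$ be the transition operator of the walk $x\Lambda_k$. Let $\mathsf H_-$ and $\mathsf H_+$ be its strict descending and weak ascending ladder operators. The Wiener–Hopf factorization [22, Ch. XII] states that $I-\mathsf P=(I-\mathsf H_+)(I-\mathsf H_-)$, and $\mathsf H_+$ has total mass $1-1/\mu$.

The factorization applies to $V$, because $V$ grows logarithmically and the ladder heights are integrable. With the first identity in (14), it gives
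$$
V(x)-\mathbf EV(x\Lambda_1)=1-\big(\Psi_-(x)-\mathsf H_+\Psi_-(x)\big)\le1. \tag{16}
$$
The inequality holds because $\mathsf H_+$ never decreases the argument and has mass at most one.

Apply (15) between samples and (16) at each sample. The jumps of $V(\mathcal R_t)$ have bounded conditional absolute means, and $\mathbf EN<\infty$. We may therefore sum in expectation:
$$
\mathbf E\Big[N+\int_0^s\mathcal R_t\,dt\Big]\ge\chi_*s-\mathbf EV(\mathcal R_s)\ge\chi_*s-O(\log s).
$$
The last step is Jensen's inequality.

Now consider the patrol that samples exactly when $\mathcal R_t\ge x_*$. Its bursts have mean size $\mu$ and are separated by i.i.d. positive gaps $x_*(1-U)$, so $\mathbf EN<\infty$. It makes (15) and (16) equalities, and so costs at most $\chi_*s$. Hence $\chi=\chi_*$.

For general $v$, superposing these threshold patrols, one for each $\theta$, gives the upper bound in (6). For the lower bound, split $a=\sum_\theta a_\theta$ with $a_\theta$ proportional to $\kappa_\theta v_\theta$. The cost of any patrol is the sum of its costs for the one-parameter weights $(a_\theta,v_\theta)$. Apply the case just proved to each term. ∎

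### E. Proof of Corollary 3

Take positive prior densities and $p_{\theta'}>p_\theta$. Consider a history with a single change, to $\theta'$, less than $p_{\theta'}-p_\theta$ before $t$. Then $\bar a(t)\ge1$. A change of another cell $m$ to $\theta$ at $t$ preempts the current job, and $m$ is a leader if nothing else changes. So $v_{m,\theta}(t)>0$, and (6) gives $J_2>0$.

For (i), Lemma 6 gives the uniform upper bound. The lower bound follows from Theorem 2, since a supremum is at least an average.

For (ii), Theorem 2 gives $A\ge J_2$, and Lemma 4 gives $\mathbf E\mathcal L\le A+o(1)$. Lemma 5 with $\lambda=2A/J_2$ then yields $\liminf\mathbf E\mathcal N\ge J_2^2/(4A)-\epsilon'$. Now $a(t)\le M$, and $a(t)$ vanishes outside busy periods. By (9), with probability tending to one, an anomaly is undeclared during all but $O(b^{3/4})$ slots of those periods. The exceptional slots contribute $o(1)$ to the bounded variable $\mathcal N$. Let $\epsilon'\to0$. ∎

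### F. Proof of Theorem 1 and Its Corollaries

Write $\lambda\omega$ for the scenario with all $r_m$ multiplied by $\lambda$. Let $\bar p$ be the largest value of (1).

**Lemma 8.** *Suppose $R(\Gamma_c;\omega)=O(cb)$ for each $\omega\in\Omega$. Fix a finite $S\subset\Omega$, $\lambda\in(0,1)$ and $\epsilon>0$. For all small $c$, some online schedule has expected cost on $\omega/\lambda$ at most $R(\Gamma_c;\omega)/(\lambda cb)+\epsilon$ for every $\omega\in S$.*

*Proof.* The schedule simulates $\Gamma_c$ and serves the cells of slot $n$ during $[n/(\lambda b),(n+1)/(\lambda b))$. It knows the current parameters at the start of that interval, so it can generate the observations. At a large fixed time $t^*$ it abandons the simulation and finishes all jobs within a further time $M\bar p$.

Suppose a changed cell $m$ is declared by slot $\lambda bt^*$, after $x$ pre-change and $y$ post-change samples. Fix $\lambda<\lambda'<\lambda''<1$ and $\psi\in\Theta^{(0)}$. Let $\omega'$ be $\omega$ with cell $m$ given baseline $\psi$ and no change.

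The LLR of $\omega$ against $\omega'$ at $T_m$ is $xD(\varphi_m\|\psi)+yD(\theta_m\|\psi)$ plus a martingale term. By Doob's inequality that term is $o_P(b)$. A change of measure bounds the probability of such a declaration with LLR at most $\lambda''b$ by
$$
e^{\lambda''b}\,\mathbf P_{\omega'}(T_m<\infty)=o(1).
$$
So, outside an event of probability $o(1)$, every such declaration is correct and has
$$
xD(\varphi_m\|\psi)+yD(\theta_m\|\psi)\ge\lambda'b\quad\text{for all }\psi .
$$

The schedule has then given cell $m$ service at least $(x-1)/(\lambda b)$ before release and $y/(\lambda b)$ after it. By (1), the job is complete at time $T_m/(\lambda b)$.

The exceptional event adds $o(1)$ to the expected cost. A cell that is undeclared at $t^*$ adds at most $M\bar p$, and Markov's inequality gives this event probability $O(1/t^*)$. Take $t^*$ large. ∎

**Necessity in Theorem 1.** Apply Lemma 8 to $\lambda S$. The resulting cost on $\omega\in S$ is at most $F(\lambda\omega)/\lambda+2\epsilon$. Let $\lambda\to1$.

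**Sufficiency in Theorem 1.** Fix $\epsilon>0$, and take $\delta>0$ small relative to $\epsilon$. Let $S$ consist of the scenarios whose finite $r_m$ are multiples of $\delta$. Take a schedule with expected cost at most $F+\epsilon$ on $S$. Truncating it as in Lemma 8 adds at most $\epsilon$ to its cost and makes it finish by a fixed time $t^*>H$.

Let $b'=\lceil\delta(1+\epsilon)b\rceil/\delta$, and divide the slots into frames of length $\delta b'$. The policy works as follows.

- It opens each frame with a check of every cell, which takes $2Mq$ slots.
- It reports the results of frame $0$ to the schedule as the baselines. If a cell first returns an abnormal value in frame $j\ge1$, it reports a release with that parameter at $\hat r_m=j\delta$.
- In the rest of frame $j$, cell $m$ receives $\lfloor(\delta b'-2Mq)\bar u_m\rfloor$ probes, where $\bar u_m$ is its average service rate on $[j\delta,(j+1)\delta)$. Filling the $K$ probes one after another realizes these counts without overlap, since $\bar u_m\le1$ and $\sum_m\bar u_m\le K$.
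- After the frame containing $t^*b'$, it starts the final phase.

If the reports fit no scenario in $S$, the allocation is arbitrary. Before the final phase, a cell with samples $Y_1,\dots,Y_k$ is declared when
$$
\sum_{\varphi,\theta}\sum_{i\ge0}\frac{\prod_{l\le i\wedge k}f(Y_l|\varphi)\prod_{i<l\le k}f(Y_l|\theta)}{|\Theta^{(0)}||\Theta^{(1)}|(i+1)(i+2)}\ \ge\ \frac1c\max_{\psi\in\Theta^{(0)}}\prod_{l\le k}f(Y_l|\psi). \tag{17}
$$
This is a mixture test of the type used in [23]. Before the change, the left side divided by the true likelihood is a martingale of mean one. With Lemma 2(iii), the total error probability is at most $2Mc$.

On the event of Lemma 2(ii), and for large $b$, the reported scenario $\hat\omega$ lies in $S$ and has the correct parameters. Also $|\hat r_m-\tau_m/b'|\le\delta$. Suppose the schedule serves cell $m$ for an amount $x_m$ before $\hat r_m$, and completes its job at $\hat C_m$. By the end of the frame containing $\hat C_m$, the cell has at least $b'(x_m-\delta)-o(b)$ pre-change samples and $b'p(x_m;\varphi_m,\theta_m)-o(b)$ post-change samples.

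Keep only the true $(\varphi,\theta,i)$ in (17). By (1) and Doob's inequality, the logarithm of its ratio to the maximal null likelihood is at least $b'(1-O(\delta))-o_P(b)$. For small $\delta$ this exceeds $b$. With probability tending to one, therefore,
$$
T_m-\tau_m\le b'(\hat C_m-\hat r_m+2\delta).
$$
The complementary event is determined before the final phase, so it contributes $o(b)$ to the expected delay.

The checks occupy fixed slots, so $\hat\omega$ is independent of the randomness of the schedule. Hence
$$
\frac{R(\Gamma_c;\omega)}{cb}\le(1+\epsilon)\big(\max F(\hat\omega)+2\epsilon+2M\delta\big)+o(1),
$$
where the maximum is over $\hat\omega\in S$ within $2\delta$ of $\omega/(1+\epsilon)$. The $o(1)$ is uniform over scenarios with all $r_m\ge\epsilon$. Let $\epsilon,\delta\to0$ sufficiently slowly with $c$. Continuity of $F$ gives one family that attains $F$ on all of $\Omega$. ∎

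**Proof of Corollary 1.** Each function $x\mapsto\sum_\theta\pi(m,\theta)p(x;\varphi_m,\theta)$ is convex, nonincreasing and piecewise linear. Before the change, serve a cell whose function has the most negative right derivative. This uses the linear pieces in order of slope, so the allocation $x(t)$ attains $G(t;\varphi)$ for every $t$. After the change, serve the job. The cost $p(x_m(r_m);\varphi_m,\theta_m)$ is continuous in $r_m$, so Theorem 1 applies.

Conversely, before the release an online schedule cannot depend on $(m,\theta)$. Its $\pi$-averaged cost for a release at $t/\lambda$ is thus at least $G(t/\lambda;\varphi)$. Apply Lemma 8 and let $\lambda\to1$. ∎

**Proof of Corollary 2.** Measure time from some $r_0\in(0,H-2]$, at which jobs of sizes $1,1,2$ are released. Two more unit jobs are released at time $1$ in scenario I, and at time $2$ in scenario II. Serving the long job last costs $8$ in scenario I. Serving it throughout $[0,2]$ costs $7$ in scenario II.

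An online schedule gives the long job the same service $z\in[0,1]$ during $[0,1)$ in both scenarios. Let $C_k$ now denote its ordered completion times. On two machines, $C_{k-1}+C_k$ is at least the total size of the first $k$ completed jobs, plus any capacity left idle or given to other jobs before $C_{k-1}$. In both scenarios $C_1\ge1$.

- In scenario I, $C_2+C_3\ge3+z$ and $C_4+C_5\ge6$. The cost is at least $8+z$.
- In scenario II, $C_2+C_3\ge4$, because either the first three completed jobs are the initial ones or $C_3\ge3$. Capacity at least $1-z$ is idle before time $2$, so $C_4+C_5\ge7-z$. The cost is at least $8-z$.

The two costs sum to at least $16$, while the two optima sum to at most $15$. Since $J$ is continuous, Theorem 1 proves the first claim.

For the second, Lemma 8 shows that every attainable $F$ is at least $J$. Given $\omega$, follow its optimal schedule with a delay of $\epsilon$, and then finish any remaining jobs. This costs at most $J(\omega)+O(\epsilon)$ near $\omega$ and is bounded elsewhere. Theorem 1 applies to a continuous upper bound on this cost with value $J(\omega)+O(\epsilon)$ at $\omega$. ∎

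## References

[1] L. L. Didi, T. Gafni, and K. Cohen, "Asymptotically optimal search for a change point anomaly under a composite hypothesis model," arXiv:2412.19392, 2024.

[2] B. Hemo, T. Gafni, K. Cohen, and Q. Zhao, "Searching for anomalies over composite hypotheses," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[4] A. Tsopelakos, G. Fellouris, and O. Milenkovic, "Sequential anomaly identification with sampling constraints for composite hypotheses," arXiv:2611.10921, 2026.

[5] K. Cohen and Q. Zhao, "Asymptotically optimal anomaly detection via sequential testing," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[6] Y. Xing and G. Fellouris, "Active sequential signal detection with asynchronous decisions," arXiv:2604.04755, 2026.

[7] Q. Xu, Y. Mei, and G. V. Moustakides, "Optimum multi-stream sequential change-point detection with sampling control," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

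[8] A. Gopalan, B. Lakshminarayanan, and V. Saligrama, "Bandit quickest changepoint detection," *NeurIPS*, 2021.

[9] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," arXiv:2310.17223, 2023.

[10] J. Kartzman, C. Hawkins, and M. Hale, "Approximately optimal multi-stream quickest change detection," arXiv:2601.22561, 2026.

[11] C. R. Doss and Q. Zhu, "Active sampling for change-point detection," arXiv:2612.02773, 2026.

[12] E. Nitzan, T. Halme, and V. Koivunen, "Bayesian methods for multiple change-point detection with reduced communication," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[13] A. Saha and A. Ramdas, "Non-partitioned e-detectors for nonparametric sequential change detection," arXiv:2607.28322, 2026.

[14] L. Schrage, "A proof of the optimality of the shortest remaining processing time discipline," *Oper. Res.*, vol. 16, 1968.

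[15] S. Leonardi and D. Raz, "Approximating total flow time on parallel machines," *J. Comput. Syst. Sci.*, vol. 73, 2007.

[16] J. B. Keller, "Optimum checking schedules for systems subject to random failure," *Manage. Sci.*, vol. 21, 1974.

[17] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," *Algorithmic Learning Theory*, 2011.

[18] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection with on–off observation control," *Sequential Anal.*, vol. 31, 2012.

[19] E. Bayraktar, E. Ekström, and J. Guo, "Disorder detection with costly observations," arXiv:2002.00930, 2020.

[20] A. A. Novikov and A. N. Shiryaev, "On an effective solution of the optimal stopping problem for random walks," *Theory Probab. Appl.*, vol. 49, 2005.

[21] A. Gut, *Stopped Random Walks*, 2nd ed. Springer, 2009.

[22] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

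[23] L. Wasserman, A. Ramdas, and S. Balakrishnan, "Universal inference," *Proc. Natl. Acad. Sci. USA*, vol. 117, 2020.
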